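# A Sampled Composite-Step Method with Optimal Constraint Evaluation Complexity for Full-Rank Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Prompted by the method of Jin (2013), which treats the objective and the violation separately and is assessed by counting scalar constraint evaluations, we determine how small this count can be. We consider problems with $m$ equality constraints and arbitrarily many variables. The first derivatives are Lipschitz continuous. In a region around the feasible set that contains the starting point, they are bounded, the Jacobian has uniformly full rank, and the objective is bounded below. With these constants fixed, the worst-case number of scalar constraint evaluations needed to find an $\epsilon$-KKT point is $\Theta(m\epsilon^{-2})$ for deterministic algorithms and
$$\Theta\big(m\,\epsilon^{-3/2}+\sqrt{mr}\,\epsilon^{-2}\big)$$
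for randomized algorithms. Here $1\le r\le m$, and $\sqrt r$ is the ratio of the Lipschitz bounds for the Jacobian in the Frobenius and spectral norms. The upper bounds are attained by a composite-step method that samples constraints according to their multipliers. The lower bounds hold even for a known linear objective.

## 1. Introduction

This paper concerns the problem
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\quad i=1,\dots,m,\tag{1}$$
where $f,c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable and $m$ may be large.

The filter of Fletcher and Leyffer [1] regards the objective and the constraint violation as two separate goals. Composite-step methods [2] serve them by a tangential step and a normal step. Su and Pu [3] combined these ideas with a nonmonotone rule in order to dispense with the restoration phase. Jin [4] loosened the coupling further by giving the violation its own memory and its own iteration counter. He measured the result by NF, the number of objective evaluations, and NG, the number of evaluations of scalar constraint functions. We ask how far such a decoupling can go. How rarely can a method examine the whole constraint system, and what is the least possible NG?

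Under a full-rank assumption, several methods reach an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations [5–7]. This order is optimal even without constraints [8], although second-order methods do better when the Hessians are Lipschitz continuous [9, 10]. These methods evaluate the constraints all together, so the first-order bound is $\mathrm{NG}=O(m\epsilon^{-2})$. Sampling has been applied to the objective [11], to constraints that are themselves averages [12], and to inequality constraints in an augmented Lagrangian [13]. We know of no sharp bound on NG for $(P)$.

We give such a bound under assumptions (A₁)–(A₄) of Section 2, for all $m$ and all small $\epsilon$. It involves a smoothness parameter $r$. The value $r=m$ is always admissible, and so is any bound on the number of constraints in which one variable occurs. The results are as follows.

- (i) *Sampling reduces NG.* A composite-step method attains $\mathrm{NG}=O(m\epsilon^{-3/2}+\sqrt{mr}\,\epsilon^{-2})$ and $\mathrm{NF}=O(\epsilon^{-2})$ in expectation. It improves on $m\epsilon^{-2}$ by the factor $\min\{\epsilon^{-1/2},\sqrt{m/r}\}$.
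- (ii) *The two goals cannot be decoupled further.* Every randomized algorithm needs $\Omega(m\epsilon^{-3/2})$ evaluations, the cost of $\epsilon^{-3/2}$ passes through all constraints, however large $m$ is. Neither goal alone is so expensive. Feasibility takes $O(\log(1/\epsilon))$ passes. An unconstrained average of $m$ terms with mean-square Lipschitz gradients takes $O(m+\sqrt m\,\epsilon^{-2})$ evaluations [14, 15], which is a bounded number of passes when $m\ge\epsilon^{-4}$.
- (iii) *The second term is also necessary.* Every randomized algorithm needs $\Omega(\sqrt{mr}\,\epsilon^{-2})$ evaluations.
- (iv) *Randomization is essential.* Deterministic algorithms need $\Omega(m\epsilon^{-2})$ evaluations even when $r=1$.

As usual for dimension-free bounds, $n$ grows with $m$ and $1/\epsilon$ in the hard problems. We count evaluations only, not linear algebra.

The algorithm combines the linearly constrained Lagrangian subproblem of Robinson [16] with the recursive gradient estimator of [17], in the normalized form of [14]. Its analysis uses the multiplier function of Fletcher [18]. The lower bounds use chains in the spirit of [8]. Parallel chains come from [14], and the deterministic adversary follows [19, 20]. The closest precedent for (ii) that we know is [21]. There, minimizing the maximum of $m$ convex functions is shown to need polynomially many passes, because the links of a chain can be hidden in random components. In our construction a hidden violated constraint blocks further descent, and it does so while the Jacobian stays well conditioned.

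Section 2 defines the problem class and prepares the two components of the step. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds and the main theorem.

## 2. Preliminaries and Improvements

### 2.1. The Problem Class and the Cost

Write $g=\nabla f$, $c=(c_1,\dots,c_m)^\top$ and $A=[\nabla c_1,\dots,\nabla c_m]\in\mathbb R^{n\times m}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Let $X=\{x:\|c(x)\|\le1\}$. The letter $C$ denotes absolute constants, which may change from line to line.

Fix $v\ge1$ and integers $1\le r\le m$. The class $\mathcal P(m,r,v)$ consists of the problems $(P)$, in any dimension $n\ge m$ and with a starting point $x_0$, that satisfy the following.

(A₁) $\|g(x)-g(y)\|\le v\|x-y\|$ and $\|A(x)-A(y)\|\le v\|x-y\|$ for all $x,y$.

(A₂) $\|A(x)-A(y)\|_F\le v\sqrt r\,\|x-y\|$ for all $x,y$.

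(A₃) For $x\in X$, $\|g(x)\|\le v$ and the $m$ singular values of $A(x)$ lie in $[1/v,v]$.

(A₄) $x_0\in X$, and $f(x)\ge f(x_0)-v$ for $x\in X$.

If each variable occurs in at most $r$ constraints, then (A₂) follows from (A₁). Indeed, each $\nabla c_i$ is $v$-Lipschitz as a function of its own variables, and one sums the squares. In particular, (A₂) is no restriction when $r=m$.

For $0<\epsilon\le1$, we call $x$ an *$\epsilon$-KKT point* if
$$\|c(x)\|\le\epsilon,\qquad \min_\lambda\|g(x)+A(x)\lambda\|\le\epsilon.\tag{2}$$

An algorithm knows $n,m,r,v,\epsilon$ and $x_0$. In a *scalar constraint evaluation* it chooses any $i$ and $x$ and receives $c_i(x)$ and $\nabla c_i(x)$. NG counts these evaluations, and NF counts evaluations of $(f,g)$.

Let $N_{\rm ran}$ be the least $Q$ such that some randomized algorithm with $\mathrm{NG}\le Q$ returns an $\epsilon$-KKT point, with probability at least $1/2$, on every problem in $\mathcal P(m,r,v)$. No limit is placed on NF. Let $N_{\rm det}$ be the corresponding number for deterministic algorithms.

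### 2.2. The Normal Step

For $x\in X$ we use the damped Newton step
$$d^n=-\alpha A(A^\top A)^{-1}c,\qquad \alpha=\frac1{\max\{1,v^3\|c\|\}},\tag{3}$$
where $A$ and $c$ are evaluated at $x$. By (A₁),
$$\|c(x+d)-c(x)-A(x)^\top d\|\le \tfrac v2\|d\|^2.\tag{4}$$

**Lemma 1.** *For $x\in X$, we have $\alpha\ge v^{-3}$, $\|d^n\|\le v\alpha\|c(x)\|$ and $\|c(x+d^n)\|\le(1-\alpha/2)\|c(x)\|$.*

*Proof.* The first two bounds follow from $\|c\|\le1$ and (A₃). By (4),
$$\|c(x+d^n)\|\le(1-\alpha)\|c\|+\tfrac12v^3\alpha^2\|c\|^2,$$
and $v^3\alpha\|c\|\le1$. □

### 2.3. Freezing the Multipliers and the Tangent Space

On $X$ put
$$A^+=(A^\top A)^{-1}A^\top,\qquad P=I-AA^+,\qquad\lambda=-A^+g,\qquad \hat g=g+A\lambda=Pg.$$
The minimum in (2) equals $\|\hat g(x)\|$. Moreover $\|A^+\|\le v$, $\|\lambda\|\le v^2$, $\|\hat g\|\le v$ and $A^\top\hat g=0$.

The next lemma shows that old multipliers and an old tangent space still certify stationarity, with an error of second order. They can therefore be kept over a distance of order $\sqrt\epsilon$.

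**Lemma 2.** *Let $x$ and $x'=x+d$ belong to $X$, and let $\ell(\cdot)=f(\cdot)+\lambda(x)^\top c(\cdot)$. Then $\nabla\ell$ is $2v^3$-Lipschitz on $\mathbb R^n$, and*
$$\|\lambda(x')-\lambda(x)\|\le3v^4\|d\|,\tag{5}$$
$$\|\hat g(x')\|\le\|P(x)\nabla\ell(x')\|+2v^5\|d\|^2.\tag{6}$$

*Proof.* The Lipschitz constant is at most $v+v\|\lambda(x)\|\le2v^3$. Write $A=A(x)$, $A'=A(x')$ and $q=\nabla\ell(x')$. Since $\nabla\ell(x)=\hat g(x)$, we have $\|q-\hat g(x)\|\le2v^3\|d\|$. Using $A^\top\hat g(x)=0$, we obtain
$$\lambda(x)-\lambda(x')=A'^+q=A'^+\big(q-\hat g(x)\big)+(A'^\top A')^{-1}(A'-A)^\top\hat g(x).$$
The two terms have norms at most $2v^4\|d\|$ and $v^4\|d\|$. This proves (5).

Next let $\mu=A^+q=A^+(q-\hat g(x))$, so that $\|\mu\|\le2v^4\|d\|$. Then
$$g(x')+A'(\lambda(x)-\mu)=q-A'\mu=P(x)q-(A'-A)\mu.$$
The norm of the left side is at least $\|\hat g(x')\|$, and (6) follows. □

### 2.4. Sampling the Constraints

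Given $\lambda\ne0$ and points $y,y'$, draw an index $i$ with probability $\pi_i=\lambda_i^2/\|\lambda\|^2$ and set
$$\xi(\lambda,y,y')=\frac{\lambda_i}{\pi_i}\big(\nabla c_i(y')-\nabla c_i(y)\big).\tag{7}$$
For $\lambda=0$ set $\xi=0$. One sample costs at most two scalar evaluations.

**Lemma 3.** *If $\|\lambda\|\le v^2$, then $\mathbb E\xi=(A(y')-A(y))\lambda$ and $\mathbb E\|\xi\|^2\le v^6r\|y'-y\|^2$.*

*Proof.* The first identity follows from (7). Also
$$\mathbb E\|\xi\|^2=\|\lambda\|^2\sum_{i:\lambda_i\ne0}\|\nabla c_i(y')-\nabla c_i(y)\|^2,$$
and (A₂) applies. □

## 3. Description of the Algorithm

The tangential step is built from up to $K$ short steps on the frozen Lagrangian $\ell_k=f+\lambda_k^\top c$, inside a trust region of radius $\Delta$. We write $c_k,A_k,g_k,\lambda_k,P_k,\hat g_k$ for the values at $x_k$.

**Algorithm 4.**

*Step 0.* Choose an integer $K$ with $1\le K\le\epsilon^{-1/2}$. Set
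$$s=\frac{\epsilon}{64v^3},\qquad\Delta=Ks,\qquad\theta=v\Delta^2,\qquad k=0.$$

*Step 1.* Evaluate $c_k,A_k,g_k$ and compute $\lambda_k,P_k,\hat g_k$. If $\|c_k\|\le\epsilon$ and $\|\hat g_k\|\le\epsilon$, return $x_k$.

*Step 2.* Compute $d_k^n$ from (3). Set $y_0=x_k$, $w_0=\hat g_k$ and $j=0$. If $\|c_k\|>\theta$, go to Step 5.

*Step 3.* If $j=K$ or $\|w_j\|\le\epsilon/2$, go to Step 5.

*Step 4.* Set $y_{j+1}=y_j-sw_j/\|w_j\|$. Let $\bar\xi_j$ be the mean of $rK$ independent samples $\xi(\lambda_k,y_j,y_{j+1})$, and set
$$w_{j+1}=w_j+P_k\big(g(y_{j+1})-g(y_j)+\bar\xi_j\big).$$
Increase $j$ by one and go to Step 3.

*Step 5.* Set $d_k^t=y_j-x_k$ and $x_{k+1}=x_k+d_k^n+d_k^t$. Increase $k$ by one and go to Step 1.

*Remark 5.* An iteration uses at most $m+2rK^2$ scalar constraint evaluations and $K+1$ objective evaluations. Our main choice is
$$K=\big\lfloor\min\{\epsilon^{-1/2},\sqrt{m/r}\}\big\rfloor.\tag{8}$$
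An iteration then costs at most $3m$ scalar constraint evaluations, the same order as an ordinary composite step.

*Remark 6.* If $K=1$, the vector $w_1$ is never used. The sampling can then be omitted without changing the iterates, and the algorithm is deterministic.

## 4. Global Convergence and Complexity of the Algorithm

Throughout this section the problem belongs to $\mathcal P(m,r,v)$ and $0<\epsilon\le1$. Step 0 gives
$$v^6\Delta^2\le\epsilon/4096.\tag{9}$$
In particular $\theta\le\epsilon$, $v^3\theta\le1$ and $v^2\Delta\le1$. We call iteration $k$ *regular* if the algorithm does not stop at $x_k$ and $\|c_k\|\le\theta$.

**Lemma 7.** *All iterates lie in $X$. There is a nonrandom $k_0\le1+2v^3\ln(1/\theta)$ such that the algorithm stops at $x_{k_0}$ or $\|c_{k_0}\|\le\theta$. Moreover $f(x_{k_0})\le f(x_0)+4v^3$. In every regular iteration,*
$$\|d_k^n\|\le v^2\Delta^2\le\Delta,\qquad\|d_k^t\|\le\Delta,\qquad\|x_{k+1}-x_k\|^2\le2\Delta^2,\qquad\|c_{k+1}\|\le\theta.\tag{10}$$

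*Proof.* While $\|c_k\|>\theta$ we have $d_k^t=0$, and Lemma 1 reduces $\|c_k\|$ by a factor of at most $1-1/(2v^3)$. This bounds $k_0$. The same lemma gives $\|d_k^n\|\le2v(\|c_k\|-\|c_{k+1}\|)$, so $\|x_{k_0}-x_0\|\le2v$. Hence $f(x_{k_0})-f(x_0)\le2v^2+2v^3\le4v^3$.

In a regular iteration $\alpha=1$ and $\|d_k^n\|\le v\theta=v^2\Delta^2$. Every $w_j$ lies in the null space of $A_k^\top$. So does $d_k^t$, which is therefore orthogonal to $d_k^n$, and its length is at most $Ks=\Delta$. Finally $c_k+A_k^\top(x_{k+1}-x_k)=0$, so (4) gives $\|c_{k+1}\|\le v\Delta^2=\theta$. □

Thus all iterations from $k_0$ until termination are regular. In a regular iteration, let $J\le K$ be the final value of $j$, and put
$$e_j=w_j-P_k\nabla\ell_k(y_j),\qquad e^*=\max_{0\le j\le J}\|e_j\|.$$
Let $\mathbb E_k$ denote expectation given the history up to $x_k$.

**Lemma 8.** *In a regular iteration, $\mathbb E_ke^*\le\epsilon/32$.*

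*Proof.* We have $e_0=0$. Set $e_j=e_J$ for $J<j\le K$. The point $y_{j+1}$ is fixed before $\bar\xi_j$ is drawn. By Lemma 3, $(e_j)$ is therefore a martingale, and each increment has second moment at most $v^6rs^2/(rK)$. Hence
$$\mathbb E_k\|e_K\|^2\le v^6s^2=(\epsilon/64)^2.$$
Doob's inequality gives $\mathbb E_k(e^*)^2\le4\,\mathbb E_k\|e_K\|^2$, and the claim follows. □

**Lemma 9.** *If $J<K$ and $e^*\le\epsilon/4$ in a regular iteration, then the algorithm stops at $x_{k+1}$.*

*Proof.* Here $\|w_J\|\le\epsilon/2$, so $\|P_k\nabla\ell_k(y_J)\|\le3\epsilon/4$. Since $x_{k+1}=y_J+d_k^n$, Lemma 2, (10) and (9) yield
$$\|\hat g_{k+1}\|\le\tfrac34\epsilon+2v^3\cdot v^2\Delta^2+2v^5\cdot2\Delta^2\le\epsilon.$$
Also $\|c_{k+1}\|\le\theta\le\epsilon$. □

Neither $f(x_k)$ nor $\|c_k\|$ need be monotone. We measure progress by $\Phi_k=\ell_k(x_k)$. Let $I_k=1$ if the algorithm stops at $x_{k+1}$, and $I_k=0$ otherwise.

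**Lemma 10.** *In a regular iteration,*
$$\mathbb E_k\Big[\Phi_k-\Phi_{k+1}+\frac{\Delta\epsilon}4I_k\Big]\ge\frac{\Delta\epsilon}8.\tag{11}$$

*Proof.* For $j<J$ we have $\|w_j\|>\epsilon/2$ and $\nabla\ell_k(y_j)^\top w_j=\|w_j\|^2-e_j^\top w_j$. Therefore
$$\ell_k(y_{j+1})-\ell_k(y_j)\le-s\big(\|w_j\|-e^*\big)+v^3s^2\le-\frac{s\epsilon}4+se^*.$$
Since $\nabla\ell_k(x_k)=\hat g_k$ is orthogonal to $d_k^n$, (10) gives
$$\ell_k(x_{k+1})-\ell_k(y_J)\le2v^3\Delta\|d_k^n\|+v^3\|d_k^n\|^2\le3v^5\Delta^3.$$
By (5) and (10),
$$\Phi_{k+1}-\ell_k(x_{k+1})=(\lambda_{k+1}-\lambda_k)^\top c_{k+1}\le3\sqrt2\,v^5\Delta^3\le5v^5\Delta^3.$$
Adding these estimates and using (9), we obtain
$$\Phi_{k+1}-\Phi_k\le-\frac{Js\epsilon}4+\Delta e^*+\frac{\Delta\epsilon}{512}.$$
Lemma 9 implies $J\ge K(1-I_k-4e^*/\epsilon)$, because the right side is nonpositive whenever $J<K$. Thus
$$\Phi_k-\Phi_{k+1}+\frac{\Delta\epsilon}4I_k\ge\frac{\Delta\epsilon}4-2\Delta e^*-\frac{\Delta\epsilon}{512}.$$
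Now apply Lemma 8. □

**Theorem 11.** *Let the problem belong to $\mathcal P(m,r,v)$ and let $0<\epsilon\le1$. Algorithm 4 stops almost surely at an $\epsilon$-KKT point, and Step 1 is executed at most $Cv^6/(K\epsilon^2)$ times in expectation. With the choice (8),*
$$\mathbb E\,\mathrm{NG}\le Cv^6\big(m\epsilon^{-3/2}+\sqrt{mr}\,\epsilon^{-2}\big),\qquad\mathbb E\,\mathrm{NF}\le Cv^6\epsilon^{-2}.$$
*The deterministic version with $K=1$ has $\mathrm{NG}\le Cv^6m\epsilon^{-2}$.*

*Proof.* If $\|c_k\|\le\theta$, then $|\Phi_k-f(x_k)|\le v^2\theta\le1$. By Lemma 7 and (A₄), the total decrease of $\Phi_k$ over the regular iterations is at most $4v^3+v+2\le7v^3$.

Let $\tau$ be the number of regular iterations. At most one $I_k$ equals one. Summing (11) over the first $\min\{\tau,N\}$ regular iterations gives
$$\frac{\Delta\epsilon}8\,\mathbb E\min\{\tau,N\}\le7v^3+\frac{\Delta\epsilon}4.$$
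Letting $N\to\infty$, we get $\mathbb E\tau\le2+3584v^6/(K\epsilon^2)$.

Since $\theta\ge\epsilon^2/(4096v^5)$ and $1/(K\epsilon^2)\ge\epsilon^{-3/2}$, the number $k_0+1$ is also at most $Cv^6/(K\epsilon^2)$. Under (8) we have $1/K\le2(\sqrt\epsilon+\sqrt{r/m})$. Remarks 5 and 6 now give the evaluation counts. □

## 5. Lower Bounds for All Algorithms

In this section $\epsilon$ is smaller than a suitable absolute constant, and $v_0$ denotes a sufficiently large absolute constant. All hard problems are infinitely differentiable. Their objective is a known linear function, and their starting point $x_0=0$ is feasible. A *query* means a scalar constraint evaluation.

### 5.1. Links and Keys

Fix a smooth $\omega:[0,\infty)\to[0,3]$ with $0\le\omega'\le1$, $\omega(t)=t$ for $t\le2$, and $\omega(t)=3$ for $t\ge4$. On any Euclidean space define
$$\psi(\zeta)=\int_0^{\|\zeta\|}\omega(t)\,dt,\qquad\rho(\zeta)=\nabla\psi(\zeta).$$
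Then $\psi\ge0$ and $\|\nabla^2\psi\|\le1$. Also $\rho(\zeta)=\zeta$ for $\|\zeta\|\le2$, and $2\le\|\rho(\zeta)\|\le3$ otherwise.

Fix two more smooth, nonnegative, radial functions, both nonincreasing in $\|\zeta\|$:

- $\chi$ equals $1$ for $\|\zeta\|\le1/4$ and $0$ for $\|\zeta\|\ge1/3$.
- $R$ is constant near $0$ and vanishes for $\|\zeta\|\ge2/5$. On $1/4\le\|\zeta\|\le1/3$ it satisfies $\|\nabla R\|\ge5+6\sup\|\nabla\chi\|$.

The functions $\rho,\chi,R$ and their first two derivatives are bounded by absolute constants. The dimension plays no role, because a derivative of order at most three of a radial function can be evaluated in a subspace of dimension at most four.

A *link* with variable $\zeta$, *key* $u$ (a unit vector) and *gate* $a\in[0,1]$ is the function
$$U(\zeta;u,a)=\psi(\zeta)-R(\zeta-u)-a\,u^\top\rho(\zeta).\tag{12}$$
We have $U\ge-C$ and $U(0;u,a)=0$. The value $\chi(\zeta-u)$ will enter the gates of other links, which accounts for the term with $\kappa$ below.

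**Lemma 12.** *Let $a\in[0,1]$ and $|\kappa|\le6$, and suppose that*
$$\|\nabla_\zeta U(\zeta;u,a)+\kappa\nabla\chi(\zeta-u)\|<1/4.\tag{13}$$
*Then $\chi(\zeta-u)\in\{0,1\}$. If $a=1$, then $\chi(\zeta-u)=1$.*

*Proof.* We have $\nabla_\zeta U=\rho(\zeta)-\nabla R(\zeta-u)-a\nabla^2\psi(\zeta)u$. If $1/4\le\|\zeta-u\|\le1/3$, the left side of (13) is at least $5-3-1=1$. This proves the first claim.

Let $a=1$ and $\|\zeta-u\|>1/3$, so that $\nabla\chi(\zeta-u)=0$. If $\|\zeta\|\le2$, then $\nabla_\zeta U=(\zeta-u)-\nabla R(\zeta-u)$. The vector $-\nabla R(\zeta-u)$ is a nonnegative multiple of $\zeta-u$, so the norm exceeds $1/3$. If $\|\zeta\|>2$, then $\nabla R(\zeta-u)=0$ and the norm is at least $2-1=1$. Both cases contradict (13). □

For randomized algorithms we draw the problem at random and compare the true run with a *simulated run*. In the simulated run each link is *closed* until it is *opened* by a rule specified below. A query is answered after replacing $\chi(\zeta-u)$ and $R(\zeta-u)$ by zero for every link that is closed when the query is made.

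Call a query point, or the output, *lucky* if $\|\zeta-u\|\le1/2$ for some link that is closed when the point is chosen. Near a point that is not lucky, the replacement changes nothing. By induction on the queries, a simulated run without lucky points coincides with the true run.

### 5.2. The Cost of Locating the Violation

Assume $m\ge1/\epsilon$. The problem has $T$ stages. Completing a stage requires a move of order $\sqrt\epsilon$ and shifts one randomly chosen constraint by order $\epsilon$. The next stage begins only when this constraint is repaired. Since the repair is a move of order $\epsilon$ only, each stage contains links of doubling lengths that amplify it to order $\sqrt\epsilon$.

Put
$$\eta=8\epsilon,\qquad T=\lfloor\eta^{-3/2}\rfloor,\qquad\delta_l=2^l\eta\quad(0\le l\le H),$$
where $H\ge1$ is determined by $\sqrt\eta\le\delta_H<2\sqrt\eta$. The variables are $w\in\mathbb R$, $y\in\mathbb R^{m-1}$, and $z_{t,l}\in\mathbb R^D$ for $1\le t\le T$ and $0\le l\le H$. The integer $D$ will be chosen large.

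Draw the keys $u_{t,l}$ uniformly from the coordinate vectors of $\mathbb R^D$. Draw indices $i_1,\dots,i_T$ uniformly from $\{1,\dots,m-1\}$. All draws are independent. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^{m-1}$, write
$$\zeta_{t,l}=z_{t,l}/\delta_l,\qquad\chi_{t,l}=\chi(\zeta_{t,l}-u_{t,l}),\qquad\beta_t=\chi_{t,H},\qquad Y_t=\mathbf e_{i_1}+\dots+\mathbf e_{i_t}.$$
Set $\beta_0=1$, $\beta_{T+1}=0$ and $Y_0=0$. The gates are
$$\begin{aligned}a_{t,0}&=\beta_{t-1}\,\chi(y/\eta-Y_{t-1}),\\ a_{t,l}&=\chi_{t,l-1}\qquad(0<l<H),\\ a_{t,H}&=1-(1-\chi_{t,H-1})(1-\beta_{t+1}).\end{aligned}\tag{14}$$
Let $F(y,z)=\eta\sum_{t,l}\delta_l\,U(\zeta_{t,l};u_{t,l},a_{t,l})$. The problem is
$$f=w,\qquad(c_1,\dots,c_{m-1})^\top=y-\eta\sum_{t=1}^T\beta_t\mathbf e_{i_t},\qquad c_m=w-F(y,z).\tag{15}$$

**Lemma 13.** *For every draw, $\|\nabla_yF\|\le C\eta$ and $\|\eta\nabla\beta_t\|\le C\sqrt\eta$. With probability at least $1-C\epsilon$, problem (15) belongs to $\mathcal P(m,1,v_0)$.*

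*Proof.* The term $(t,l)$ of $F$ has the factor $\eta\delta_l$. It involves at most three blocks of variables, each divided by a length of at least $\delta_l/2$. Its gradient is therefore bounded by $C\eta$, and its Hessian by $C\eta/\delta_l\le C$.

Each block $z_{t,l}$ occurs in at most three terms. The $Y_t$ are distinct integer vectors, so the functions $\chi(y/\eta-Y_t)$ have disjoint supports. Near any point, at most one term therefore depends on $y$. It follows that
$$\|\nabla^2F\|\le C,\qquad\|\nabla_yF\|\le C\eta,\qquad\|\nabla F\|\le C\eta\sqrt{T(H+1)+1}\le C.$$
Also $F\ge-C\eta T\sum_l\delta_l\ge-C$. Since $f=F+c_m$, this gives (A₄).

The function $\eta\beta_t$ has gradient bounded by $C\eta/\delta_H\le C\sqrt\eta$ and Hessian bounded by $C\eta/\delta_H^2\le C$. Different $\beta_t$ depend on different blocks, and each occurs in just one of $c_1,\dots,c_{m-1}$. Summing squares gives $\|A(x)-A(x')\|_F\le C\|x-x'\|$. This proves (A₁), and (A₂) with $r=1$.

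The rows of $A$ corresponding to $(y,w)$ form the matrix $\begin{pmatrix}I&-\nabla_yF\\0&1\end{pmatrix}$. Hence all singular values of $A$ are at least $1/2$.

It remains to bound $\|A\|$. Let $n_0=\lceil1/\epsilon\rceil$. The $z$-parts of $\nabla c_1,\dots,\nabla c_{m-1}$ have disjoint supports. If no index occurs $n_0$ times or more among $i_1,\dots,i_T$, their norms are at most $C\sqrt{\eta n_0}\le C$, and then $\|A\|\le C$. Since $T/n_0\le\sqrt m$, the opposite event has probability at most
$$m\binom T{n_0}(m-1)^{-n_0}\le m\,(6/\sqrt m)^{n_0}\le6^4/m\le C\epsilon.\qquad\square$$

**Lemma 14.** *Every $\epsilon$-KKT point of (15) satisfies $\beta_T=1$.*

*Proof.* Let $(\bar\lambda,\lambda_m)$ attain the minimum in (2). The $w$-component gives $|1+\lambda_m|\le\epsilon$. The $y$-component gives $\|\bar\lambda-\lambda_m\nabla_yF\|\le\epsilon$, so $\|\bar\lambda\|\le C\eta$. The $z_{t,l}$-component then gives
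$$\|\nabla_{z_{t,l}}F\|\le\frac{\epsilon+C\eta^{3/2}}{1-\epsilon}<\frac\eta4.$$
No gate depends on the variable of its own link, so
$$\eta^{-1}\nabla_{z_{t,l}}F=\nabla_\zeta U(\zeta_{t,l};u_{t,l},a_{t,l})+\kappa\nabla\chi(\zeta_{t,l}-u_{t,l})$$
for a scalar $\kappa$. If $l<H$, then $\chi_{t,l}$ enters the gate of one link, whose length is $2\delta_l$. If $l=H$, it enters the gates of at most two links, whose lengths are at most $\delta_l$. As $|u^\top\rho|\le3$, in both cases $|\kappa|\le6$. Thus Lemma 12 applies to every link.

In particular, each $\beta_t$ is $0$ or $1$. If $\beta_{t+1}=1$, then $a_{t,H}=1$ and hence $\beta_t=1$. So there is $t^*\in\{0,\dots,T\}$ such that $\beta_t=1$ exactly for $t\le t^*$. The inequality $\|c\|\le\epsilon$ now gives $\|y/\eta-Y_{t^*}\|\le1/8$.

Suppose $t^*<T$. Then $a_{t^*+1,0}=1$. Lemma 12 and (14) give successively $\chi_{t^*+1,l}=1$ for $l=0,\dots,H$. This contradicts $\beta_{t^*+1}=0$. □

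**Lemma 15.** *If $m\ge1/\epsilon$ and $v\ge v_0$, then $N_{\rm ran}\ge m\epsilon^{-3/2}/C$ for every $r$.*

*Proof.* Consider an algorithm making at most $Q\le(T-1)(m-1)/40$ queries. The simulated run passes through states $t=1,2,\dots$. In state $t$, the links of stages $1,\dots,t$ are open, and their keys and the indices $i_1,\dots,i_{t-1}$ are disclosed. If state $T$ is reached, we end the run and count it as a success.

In state $t<T$, a query of $c_i$ at a point $(w,y,z)$ *tests* at most two indices. One is $i$. The other is the unique $i'$, if there is one, with $\|y/\eta-Y_{t-1}-\mathbf e_{i'}\|\le1/2$. If $i_t$ is tested, we disclose it and the keys of stage $t+1$, answer the query, and then pass to state $t+1$.

Each simulated answer is determined by the disclosed data. Indeed, with the later links closed, $c_i$ for $i<m$ involves an undisclosed quantity only through the question whether $i=i_t$. In $c_m$, all gates of later stages are zero except
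$$a_{t+1,0}=\beta_t\,\chi(y/\eta-Y_t).$$
This gate vanishes near the query point unless $i_t$ is tested.

Consequently, the keys of closed links are independent of the past. A ball of radius $1/2$ contains at most one coordinate vector. The probability of a lucky point is thus at most $(Q+1)T(H+1)/D$, which is below $1/10$ for large $D$.

Likewise, $i_t$ is uniform when state $t$ begins. Given the past and the random choices of the algorithm, the indices tested until $i_t$ is found follow a sequence that does not depend on $i_t$. Call a state *short* if it is reached and then left within $(m-1)/20$ queries. Each state is short with probability at most $1/10$. To reach state $T$ within $Q$ queries, at least half of the first $T-1$ states must be short. By Markov's inequality, this has probability at most $1/5$.

If state $T$ is not reached and no point is lucky, the true output has $\beta_T=0$. By Lemma 14 it is not an $\epsilon$-KKT point. The overall probability of success is therefore at most $3/10$. By Lemma 13, an algorithm that succeeds with probability $1/2$ throughout the class would have overall success probability at least $(1-C\epsilon)/2>3/10$. Hence $N_{\rm ran}>(T-1)(m-1)/40$. □

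### 5.3. The Cost of Finding Descent Directions

We now use $B\le1/\epsilon$ chains, each shared by $q$ constraints, where $Bq\le m$. The symbols $\eta$, $T$ and $F$ are defined anew. One chain is
$$F(\zeta)=\sum_{j=1}^TU(\zeta_j;u_j,a_j),\qquad a_1=1,\quad a_j=\chi(\zeta_{j-1}-u_{j-1})\quad(j>1).$$
Lemma 12 and induction on $j$ show that
$$\|\nabla F(\zeta)\|<1/4\quad\Longrightarrow\quad\chi(\zeta_T-u_T)=1.\tag{16}$$
Split each key into *pieces* $p_{j,1},\dots,p_{j,q}$ such that
$$u_j=q^{-1/2}\sum_ip_{j,i},\qquad\Big\|\sum_i\mu_ip_{j,i}\Big\|\le2\|\mu\|\quad\text{for all }\mu\in\mathbb R^q.\tag{17}$$
Then $F=q^{-1/2}\sum_i\phi_i$, where
$$\phi_i(\zeta)=\sum_{j=1}^T\Big(q^{-1/2}\big[\psi(\zeta_j)-R(\zeta_j-u_j)\big]-a_j\,p_{j,i}^\top\rho(\zeta_j)\Big).\tag{18}$$
Give each chain $b=1,\dots,B$ its own variables $z^b$ and its own keys. With $y\in\mathbb R^m$ and $T=\lfloor B^{-1/2}\eta^{-2}\rfloor$, consider
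$$f=(Bq)^{-1/2}\sum_{b,i}y_{b,i},\qquad c_{b,i}=y_{b,i}-\eta^2\phi_i^b(z^b/\eta).\tag{19}$$
The other $m-Bq$ constraint functions are the remaining coordinates of $y$.

**Lemma 16.** *There is an absolute constant $C_1$ such that the following hold for $\eta=8(1+C_1)\epsilon$. Problem (19) belongs to $\mathcal P(m,q,v_0)$. If all pieces have norm at most $2q^{-1/2}$, it belongs to $\mathcal P(m,1,v_0)$. At every $\epsilon$-KKT point, at least $3B/4$ chains satisfy $\chi(z_T^b/\eta-u_T^b)=1$.*

*Proof.* Consider a function
$$\sum_j\big(\sigma[\psi(\zeta_j)-R(\zeta_j-u_j)]-a_jp_j^\top\rho(\zeta_j)\big),\qquad|\sigma|\le\gamma,\quad\|p_j\|\le\gamma.$$
Each term involves only two consecutive blocks. So its gradient is bounded by $C\gamma\sqrt T$ and its Hessian by $C\gamma$. By (17), this applies with $\gamma=2$ to $\sum_i\mu_i\phi_i$ for every unit vector $\mu$.

Write $A=\binom I{-G}$. Apart from zero columns, $G$ is block diagonal, with one block $G^b$ of $q$ columns for each chain. The preceding bounds and $\eta^2T\le1$ give
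$$\|G\|\le C\eta\sqrt T\le C_1,\qquad\|G^b(z^b)-G^b(\tilde z^b)\|\le C\|z^b-\tilde z^b\|,$$
where $C_1$ does not depend on $\eta$. This proves (A₁) and (A₃).

The Frobenius norm of a matrix with $q$ columns is at most $\sqrt q$ times its spectral norm. Summing squares over $b$ proves (A₂) with $r=q$. If the pieces have norm at most $2q^{-1/2}$, each $\nabla\phi_i$ is $Cq^{-1/2}$-Lipschitz, and (A₂) holds with $r=1$.

Write $f=\nu^\top y$, where $\|\nu\|=1$. On $X$,
$$f=\nu^\top c+B^{-1/2}\eta^2\sum_bF^b\ge-1-C\sqrt B\,\eta^2T\ge-C,$$
which proves (A₄).

At an $\epsilon$-KKT point there is $\lambda$ with $\|\nu+\lambda\|\le\epsilon$ and $\|G\lambda\|\le\epsilon$. Hence $\|G\nu\|\le(1+C_1)\epsilon=\eta/8$. This says that $B^{-1}\sum_b\|\nabla F^b\|^2\le1/64$. At most $B/4$ chains can then have $\|\nabla F^b\|\ge1/4$, and (16) applies to the others. □

We fix this value of $\eta$. Since $B\le1/\epsilon$ and $\epsilon$ is small, $T\ge B^{-1/2}\epsilon^{-2}/C\ge1$.

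**Lemma 17.** *If $m/r\le1/\epsilon$ and $v\ge v_0$, then $N_{\rm ran}\ge\sqrt{mr}\,\epsilon^{-2}/C$.*

*Proof.* Take $q=r$ and $B=\lfloor m/r\rfloor$, and let $\zeta_j=(\zeta_{j,1},\dots,\zeta_{j,r})\in(\mathbb R^D)^r$. Independently for all chains and all $j,i$, let $p_{j,i}$ be a uniformly random coordinate vector of the $i$th factor. The pieces of one link are orthonormal, so (17) holds and defines a unit key.

Initially all links are closed. When $c_{b,i}$ is queried, let $j$ be the first closed link of chain $b$, if there is one. We disclose $p_{j,i}$ and give the simulated answer. By (18), this answer uses disclosed pieces only. After $\lceil r/2\rceil$ such queries for link $j$, we open it and disclose all its pieces.

When a point is chosen, every closed link has more than $r/2$ undisclosed pieces, and these are uniform given the past. If $\|\zeta_j-u_j\|\le1/2$, then
$$\sum_i\|\sqrt r\,\zeta_{j,i}-p_{j,i}\|^2\le r/4.$$
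So some undisclosed piece satisfies $\|\sqrt r\,\zeta_{j,i}-p_{j,i}\|^2<1/2$. For given $\zeta_{j,i}$, at most one coordinate vector has this property. A run with $Q$ queries therefore has a lucky point with probability at most $(Q+1)BTr/D$, which is below $1/2$ for large $D$.

If no point is lucky, Lemma 16 shows that success requires at least $3B/4$ chains to be completely open. This takes at least $\frac38BTr$ queries. Finally, $BTr\ge\sqrt B\,r\,\epsilon^{-2}/C$ and $B\ge m/(2r)$. □

**Lemma 18.** *If $v\ge v_0$, then $N_{\rm det}\ge m\epsilon^{-2}/C$ for every $r$.*

*Proof.* For $m=1$ use Lemma 17. For $m\ge2$ take $B=1$, $q=m$ and $\zeta_j\in\mathbb R^D$ with $D>Tm+1$. Each key $u_j$ will be a coordinate vector. For a set $S_j$ of at least $m/2$ indices, put
$$p_{j,i}=\frac{\sqrt m}{|S_j|}\,u_j\quad(i\in S_j),\qquad p_{j,i}=0\quad(i\notin S_j).$$
Then (17) holds and $\|p_{j,i}\|\le2m^{-1/2}$. By Lemma 16 the problem lies in $\mathcal P(m,1,v_0)$.

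Divide the queries into phases of length $\lfloor m/2\rfloor$. In phase $j$, treat the links $j,\dots,T$ as closed, and answer a query of $c_i$ as if $p_{j,i}=0$. At the end of the phase, let $S_j$ consist of the indices not queried during it. Choose $u_j$ at distance greater than $1/2$ from the block $\zeta_j$ of every point queried so far. This is possible because each point excludes at most one coordinate vector.

Suppose the algorithm stops after fewer than $T\lfloor m/2\rfloor$ queries. Then $u_T$ has not yet been chosen. Choose the remaining sets and keys in the same way, avoiding the output point as well. All answers are correct for the resulting problem, and the output has $\chi(\zeta_T-u_T)=0$. By Lemma 16 it is not an $\epsilon$-KKT point. □

### 5.4. The Optimal Number of Evaluations

**Theorem 19.** *There are absolute constants $v_0,\epsilon_0,C>0$ with the following property. For all $v\ge v_0$, $0<\epsilon\le\epsilon_0$ and integers $1\le r\le m$, the class $\mathcal P(m,r,v)$ defined by (A₁)–(A₄) satisfies*
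$$\frac1C\Big(\frac m{\epsilon^{3/2}}+\frac{\sqrt{mr}}{\epsilon^2}\Big)\le N_{\rm ran}\le Cv^6\Big(\frac m{\epsilon^{3/2}}+\frac{\sqrt{mr}}{\epsilon^2}\Big),$$
$$\frac1C\,\frac m{\epsilon^2}\le N_{\rm det}\le Cv^6\,\frac m{\epsilon^2}.$$

*Proof.* The upper bounds follow from Theorem 11. In the randomized case, stop the algorithm at twice the bound on its expected cost and use Markov's inequality.

If $m/r\le1/\epsilon$, then $\sqrt{mr}\,\epsilon^{-2}\ge m\epsilon^{-3/2}$, and Lemma 17 gives the randomized lower bound. Otherwise $m>1/\epsilon$ and $m\epsilon^{-3/2}$ is the larger term, so Lemma 15 gives it. Lemma 18 is the deterministic lower bound. □

*Remark 20.* In the three lower-bound proofs, the answers agree with the true constraint on a whole neighborhood of each query point that is not lucky. The lower bounds for $\mathcal P(m,r,v)$ therefore remain valid if a query returns the derivatives of $c_i$ of every order.
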